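\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\MMS}{\text{MMS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}

\title{\bf Leximin shares in any order for two item values per agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent's maximin share (MMS) is the value of the worst bundle in her leximin partition of the items into \(n\) bundles. We ask whether the values of the other \(n-1\) bundles can be guaranteed too. Suppose that valuations are additive and that each agent uses at most two item values, of any signs. We show that, for every ordering of the agents, some allocation gives the \(k\)-th agent at least the \(k\)-th smallest value in her own leximin partition, for all \(k\) at once. Such an allocation can be found in polynomial time. Choosing the ordering at random yields, for these valuations and any number of agents, a lottery that is proportional ex ante and exactly MMS ex post. The guarantee for all orderings fails with three agents and three types of goods, or of chores, even in instances that have MMS allocations.
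\end{abstract}

\section{Introduction}

A set \(M\) of \(m\) indivisible items is to be divided among agents \(N=\{1,\dots,n\}\). Agent \(i\) has an additive valuation \(v_i\), and an item may be a good, a chore or worthless to her. Share-based fairness gives each agent a target that depends on her own valuation only, and asks for an allocation that meets all targets.

The best-known target is the \textit{maximin share} of \citet{budish},
\[
\MMS_i:=\max_{(X_1,\dots,X_n)}\ \min_{k} v_i(X_k),
\]
where the maximum is over partitions of \(M\) into \(n\) bundles. It cannot always be met \citep{kurokawa,fst}. \citet{cwz} prove that it can be met for two types of goods, for two types of chores, and for one type of each. \citet{zhang} proves the same for \textit{personalised bivalued} goods and for personalised bivalued chores, where each agent sorts the items into two types in her own way.

The proof of \citet{cwz} represents an agent's MMS partition by a lattice triangle whose vertices are bundles. Their theorem promises the agent the value of the worst vertex. If all agents had her valuation, however, the better vertices would be handed out as well, and we could choose who receives them. Does this freedom survive when valuations differ?

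To make the question precise, call a partition into \(n\) bundles \textit{leximin} for agent \(i\) if its bundle values, in nondecreasing order, form the lexicographically largest possible vector. We write this vector as
\[
\ell_i^1\le \ell_i^2\le\dots\le \ell_i^n
\]
and call \(\ell_i^k\) her \textit{share of rank \(k\)}. Thus \(\ell_i^1=\MMS_i\) and \(\sum_k\ell_i^k=v_i(M)\). For example, an heir who values two goods at \(7\) and four goods at \(3\), and who has two co-heirs, has shares \(7,9,10\). The heirs might draw lots for the ranks, or settle them by seniority. If she obtains the top rank, can she be promised \(10\), while the other two receive their own shares of ranks \(1\) and \(2\)?

For two agents the answer is yes: the agent of rank \(1\) cuts and the other chooses. To our knowledge, the question has not been considered for more agents.

\subsection{Contributions}

An instance is personalised bivalued if every \(v_i\) is additive and takes at most two values on single items. We allow these values to have any signs, so the class contains every additive instance with two types of items. We prove the following.
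\begin{itemize}
\item For every personalised bivalued instance and every permutation \(\pi\) of \(N\), some allocation gives each agent \(i\) at least \(\ell_i^{\pi(i)}\). It can be found with \(O(nm^2)\) arithmetic operations (Theorem~\ref{thm:main}).
\item Every personalised bivalued instance has a lottery over at most \(n\) allocations that gives each agent at least \(\MMS_i\) in every outcome and at least \(v_i(M)/n\) in expectation. Every risk-averse agent likes it at least as much as a uniformly random bundle of any partition into \(n\) bundles (Theorem~\ref{thm:lottery}).
\item Theorem~\ref{thm:main} fails for three agents and six goods, or six chores, of three types, in instances that have MMS allocations (Theorem~\ref{thm:three}).
\end{itemize}
The targets in Theorem~\ref{thm:main} cannot be raised, since for identical agents they add up to the value of \(M\).

\paragraph{Closest work.} Since \(\ell_i^k\ge\MMS_i\), Theorem~\ref{thm:main} strengthens the existence theorems of both \citet{cwz} and \citet{zhang}. We use the unimodular triangles of the former, which go back to \citet{mss}, and the description of allocations by quotas from the latter. Both of those proofs start from the fact that an equal split of the items is an average of bundles that the agent accepts. This is false once her target exceeds \(v_i(M)/n\), as the higher ranks may. We replace it by two properties of the ranked shares: they are continuous in the item values, and monotone in the number of high-valued items.

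\subsection{Further related work}

\paragraph{Structured instances.} Exact MMS allocations were known earlier when all agents use the same two values \citep{feige}, and when each agent's two values have an integer ratio \citep{eps}. \citet{teh} gives further domains with more values. Leximin partitions of bivalued goods also appear in work on epistemic strengthenings of MMS \citep{ffnp,epmms}.

\paragraph{Lotteries.} For general additive goods, \citet{bef} combine ex-ante proportionality with half of the MMS ex post, and \citet{bfrosh} reach \(9/10\) for three agents. Exact MMS is compatible with ex-ante proportionality for two agents, by cut-and-choose with a random cutter, and for binary goods \citep{hpps}. The principle that nobody should fare worse than she would among copies of herself is studied by \citet{moulin}. Theorem~\ref{thm:main} can be read as a rank-by-rank form of it.

\paragraph{Tools.} Lemma~\ref{lem:selection} is the fact behind the max-min representation of piecewise linear functions \citep{ovchinnikov}, and our use of it is related to the self-maximizing shares of \citet{bfeige}. Lemma~\ref{lem:sum} is a variant of a result of \citet{inoue} on economies with two indivisible commodities. We include short proofs of both.

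\section{Preliminaries}\label{sec:prelim}

Throughout, \(m\ge1\). An \textit{allocation} \((A_1,\dots,A_n)\) is a partition of all of \(M\), and bundles may be empty.

Multiplying a valuation by a positive constant multiplies its ranked shares by that constant. We may therefore assume that agent \(i\) has \(t_i\) \textit{high} items, each worth \(c_i+1\), and \(m-t_i\) \textit{low} items, each worth \(c_i\). If she values all items equally, we take \(t_i=0\). The number \(c_i\) is an arbitrary real: goods correspond to \(c_i>0\), chores to \(c_i<-1\), and a mixture to \(-1<c_i<0\).

\paragraph{Ranked shares.} For \(t\in\{0,\dots,m\}\) and \(c\in\R\), let \(\ell^k(t,c)\) be the share of rank \(k\) of a valuation with \(t\) items worth \(c+1\) and \(m-t\) items worth \(c\). Then \(\ell_i^k=\ell^k(t_i,c_i)\), and
\begin{equation}\label{eq:total}
\sum_{k=1}^n \ell^k(t,c)=cm+t .
\end{equation}

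\section{Technique overview}\label{sec:overview}

We treat each \(c\in\R\) as a system of prices, under which every item costs \(c\) and a high item costs one unit more. An agent of rank \(k\) will turn out to be able to meet her target on a budget of \(\ell^k(t_i,c)\), whatever her own parameter \(c_i\) is. By \eqref{eq:total}, if all \(t_i\) are equal, these budgets add up to the cost of all the items. This section collects the tools that turn such cost bounds into an allocation.

\paragraph{Geometric formulation.} We record a bundle as a point \(Z=(x,y)\), where \(x=x(Z)\) is the number of items and \(y=y(Z)\) is the number of high items. Put
\[
Q:=\{(x,y)\in\Z^2: 0\le y\le x\le m\},\qquad w_c(x,y):=cx+y .
\]
For an agent with \(t\) high items, partitions of \(M\) correspond to lists of \(n\) points of \(Q\) with sum \((m,t)\). Their average \((m/n,t/n)\) is the \textit{feasibility point} of \citet{cwz}, in our coordinates.

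\paragraph{Balanced triangles.} A lattice triangle is \textit{unimodular} if it has area \(1/2\). We call a unimodular triangle with vertices \(A,B,C\in Q\) \textit{\(c\)-balanced} if
\[
w_c(A)\le w_c(B)\le w_c(C)\qquad\text{and}\qquad A+C-B\notin Q .
\]
Informally, the worst and the best bundle cannot be recombined so as to produce the middle one. The next two lemmas are proved in Appendix~\ref{app:triangles}.

\begin{lemma}\label{lem:balanced}
For all \(t\) and \(c\), some \(c\)-balanced triangle contains \((m/n,t/n)\), and one can be found with \(O(m^2)\) arithmetic operations. Its vertices, with suitable multiplicities, form a partition into \(n\) bundles. For every \(k\), this partition maximises the total value of the \(k\) least valuable bundles. In particular, it is leximin.
\end{lemma}

\begin{lemma}\label{lem:monotone}
For all \(k\) and \(c\), the share \(\ell^k(t,c)\) is nondecreasing in \(t\).
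\end{lemma}

\paragraph{Selections.} Let \(F\subseteq\Z^2\) be finite. A \textit{selection from \(F\)} is a continuous function \(g:\R\to\R\) such that \(g(c)\in\{w_c(Z):Z\in F\}\) for every \(c\).

\begin{observation}\label{obs:selection}
For every \(t\) and every set \(K\subseteq\{1,\dots,n\}\), the function \(c\mapsto\sum_{k\in K}\ell^k(t,c)\) is a selection from \(\{Z\in Q:y(Z)\le t\}\).
\end{observation}

\begin{proof}
By Lemma~\ref{lem:balanced}, \(\ell^1(t,c)+\dots+\ell^k(t,c)\) is a maximum, over finitely many partitions, of continuous functions of \(c\). Taking differences shows that each \(\ell^k(t,\cdot)\) is continuous. For fixed \(c\), the sum over \(K\) is the value of a union of bundles of one partition, and this union has at most \(t\) high items.
\end{proof}

The next lemma compares a selection at two different parameters.

\begin{lemma}\label{lem:selection}
Let \(g\) be a selection from \(F\), and let \(c,d\in\R\). Then some \(Z\in F\) satisfies
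\[
w_c(Z)\le g(c)\qquad\text{and}\qquad w_d(Z)\ge g(d).
\]
\end{lemma}

\begin{proof}
This is clear if \(c=d\), so let \(c\ne d\). The graphs of the functions \(s\mapsto w_s(Z)\), \(Z\in F\), are finitely many distinct lines. By continuity, \(g\) follows a single one of them between consecutive crossing points. Let \(L\) be the affine function that agrees with \(g\) at \(c\) and \(d\), and put \(\phi(u):=(g-L)(c+u(d-c))\) for \(u\in[0,1]\). Then \(\phi\) is piecewise affine and \(\phi(0)=\phi(1)=0\).

It suffices to find a piece of \(\phi\) that has nonnegative slope and a zero in \([0,1]\). The affine extension of such a piece is nonpositive at \(0\) and nonnegative at \(1\), so its point \(Z\) is as required. If the first piece has nonnegative slope, take it. Otherwise \(\phi\) is negative just after \(0\), and we take the piece immediately to the left of the first positive zero of \(\phi\).
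\end{proof}

\paragraph{Staircases.} A \textit{staircase} is a nonempty set of the form
\[
S=\{(x,y)\in\Z^2: x\in I,\ y\ge f(x)\},
\]
where \(I\) is a compact interval and \(f\) is continuous and convex on \(I\). The set \(\conv S\) is the region on and above a convex polygonal chain with vertices in \(S\), which we call the \textit{lower hull} of \(S\). This chain may be a single point. We have \(S=\conv S\cap\Z^2\). Define the \textit{cost function} of \(S\) by
\[
h_S(c):=\min_{Z\in S}w_c(Z).
\]
The minimum is attained at a vertex of the lower hull.

\begin{lemma}\label{lem:sum}
If \(S\) and \(S'\) are staircases, then so is \(S+S'\), and \(h_{S+S'}=h_S+h_{S'}\).
\end{lemma}

\begin{proof}
The lower boundary of \(\conv S+\conv S'\) starts at the sum of the two leftmost vertices and runs through the edges of both lower hulls in order of slope. So each of its points has the form \(V+W\), where \(V\) is a vertex of one lower hull and \(W\) lies on the other. Let \(Z\) be a lattice point of \(\conv S+\conv S'\), and let \(V+W\) be the point of the lower boundary with the same \(x\)-coordinate. Then \(Z-V\) is a lattice point equal to \(W\) or directly above it, so it belongs to the staircase whose lower hull contains \(W\). Hence \(S+S'=(\conv S+\conv S')\cap\Z^2\), which is a staircase. The formula for the cost function follows from linearity of \(w_c\).
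\end{proof}

\section{Ranked shares for two item values per agent}\label{sec:main}

This section proves our main result.

\begin{theorem}\label{thm:main}
For every personalised bivalued instance and every permutation \(\pi\) of \(N\), there is an allocation with \(v_i(A_i)\ge\ell_i^{\pi(i)}\) for all \(i\in N\). It can be computed with \(O(nm^2)\) arithmetic operations.
\end{theorem}

\paragraph{Overview of allocation procedure.} We process the agents in nondecreasing order of \(t_i\). Agent \(i\) is given a bundle size \(x_i\) and a quota \(y_i\) of high items. As in \citet{zhang}, the quotas can be honoured if \(y_1+\dots+y_j\le t_j\) for every \(j\). We maintain the staircase of totals with which the first \(j\) agents can reach their targets, together with an upper bound on its cost function. Lemma~\ref{lem:sum} allows us to add an agent. We must then discard the totals that need more than \(t_j\) high items. This can raise the cost function, but the following lemma shows that the upper bound survives, provided that it is a suitable selection.

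For a staircase \(S\) and an integer \(t\), let
\[
S^{[t]}:=\{(x,y)\in S:(x,t)\in S\}.
\]
This set consists of the columns of \(S\) that reach down to height \(t\).

\begin{lemma}\label{lem:truncate}
Let \(S\) be a staircase, let \(t\in\Z\), and let \(g\) be a selection from a finite set \(F\subseteq\{(x,y)\in\Z^2:y\le t\}\). If \(h_S\le g\) on \(\R\), then \(S^{[t]}\) is a staircase and \(h_{S^{[t]}}\le g\) on \(\R\).
\end{lemma}

\begin{proof}
Since \(h_S(0)\le g(0)\le t\), a lowest vertex of the lower hull of \(S\) has height at most \(t\). So \(S^{[t]}\) is nonempty. It is a staircase because \(\{x\in I:f(x)\le t\}\) is a compact interval.

Fix \(c\). It suffices to find a point of \(S\) with height at most \(t\) at which \(w_c\) is at most \(g(c)\). Let \(V\) be a vertex of the lower hull that minimises \(w_c\). If \(y(V)\le t\), we take \(V\). Otherwise, walk along the lower hull from \(V\) to a lowest vertex. We traverse an edge from a vertex \(V_1\) to a vertex \(V_2\) with
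\[
y(V_1)>t\ge y(V_2).
\]
The lemma is invariant under changing the signs of both \(x\) and \(c\), so we may assume that the walk goes to the right. Let \(-d\) be the slope of this edge. The slope is negative, and it is at least \(-c\) because the edge lies to the right of a minimiser of \(w_c\). Hence
\[
0<d\le c\qquad\text{and}\qquad w_d(V_1)=w_d(V_2)=h_S(d).
\]
By Lemma~\ref{lem:selection}, there is \(Z\in F\) with \(w_c(Z)\le g(c)\) and \(w_d(Z)\ge g(d)\ge h_S(d)\). Since \(y(Z)\le t<y(V_1)\) and \(d>0\), the inequality \(w_d(Z)\ge w_d(V_1)\) gives \(x(Z)>x(V_1)\).

\medskip\noindent\textbf{Case 1:} \(x(Z)\le x(V_2)\). Then \(Z\) is a lattice point on or above the edge \(V_1V_2\). So \(Z\in S\), and we take \(Z\).

\medskip\noindent\textbf{Case 2:} \(x(Z)>x(V_2)\). We take \(V_2\), since
\[
w_c(V_2)=w_d(V_2)+(c-d)\,x(V_2)\le w_d(Z)+(c-d)\,x(Z)=w_c(Z)\le g(c).\qedhere
\]
\end{proof}

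\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rename the agents, each keeping her rank, so that \(t_1\le\dots\le t_n\). Put \(t_0:=0\), and let \(\sigma_i:=\ell^{\pi(i)}(t_i,c_i)\) be the target of agent \(i\).

\paragraph{Individual staircases.} Define
\[
U_i:=\bigl\{(x,y)\in\Z^2:\ 0\le x\le m,\ \ (c_i+1)x\ge\sigma_i,\ \ y\ge\max\{0,\sigma_i-c_ix\}\bigr\}.
\]
Every \((x,y)\in U_i\) satisfies
\begin{equation}\label{eq:enough}
c_ix+\min\{x,y\}\ge\sigma_i .
\end{equation}
Moreover, \(U_i\) contains every \(Z\in Q\) with \(w_{c_i}(Z)\ge\sigma_i\), because \(y(Z)\le x(Z)\). In particular \(U_i\) is nonempty, so it is a staircase.

Let \(c\in\R\). By Observation~\ref{obs:selection}, we may apply Lemma~\ref{lem:selection} to \(\ell^{\pi(i)}(t_i,\cdot)\) with \(d=c_i\). This gives a point \(Z\in Q\) with \(w_{c_i}(Z)\ge\sigma_i\) and \(w_c(Z)\le\ell^{\pi(i)}(t_i,c)\). Therefore
\begin{equation}\label{eq:budget}
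h_{U_i}(c)\le\ell^{\pi(i)}(t_i,c)\qquad\text{for all }c\in\R .
\end{equation}

\paragraph{The invariant.} Let \(S_0:=\{(0,y):y\in\Z_{\ge0}\}\) and \(g_0:=0\). For \(j=1,\dots,n\), let
\[
S_j:=(S_{j-1}+U_j)^{[t_j]},\qquad g_j(c):=\sum_{i=1}^{j}\ell^{\pi(i)}(t_j,c).
\]
We claim that \(S_j\) is a staircase and that \(h_{S_j}\le g_j\) on \(\R\). This holds for \(j=0\). Suppose that it holds for \(j-1\). By Lemma~\ref{lem:sum}, \(S_{j-1}+U_j\) is a staircase. By the same lemma, \eqref{eq:budget} and Lemma~\ref{lem:monotone},
\[
h_{S_{j-1}+U_j}(c)\le\sum_{i<j}\ell^{\pi(i)}(t_{j-1},c)+\ell^{\pi(j)}(t_j,c)\le g_j(c).
\]
The ranks \(\pi(1),\dots,\pi(j)\) are distinct, so Observation~\ref{obs:selection} shows that \(g_j\) is a selection from points of height at most \(t_j\). Lemma~\ref{lem:truncate} now gives the claim for \(j\).

For \(j=n\), equation \eqref{eq:total} yields \(h_{S_n}(c)\le cm+t_n\) for all \(c\). Letting \(c\to+\infty\) shows that \(S_n\) has a point with \(x\le m\), and letting \(c\to-\infty\) shows that it has a point with \(x\ge m\). The columns of a staircase are consecutive, so \(S_n\) has a point with \(x=m\). By the definition of \(S_n\), it follows that \((m,t_n)\in S_n\).

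\paragraph{Recovering the quotas.} Put \(Z_n:=(m,t_n)\). For \(j=n,\dots,1\), given \(Z_j\in S_j\) with \(y(Z_j)\le t_j\), write
\[
Z_j=Z'+(x_j,y_j)\qquad\text{with }Z'\in S_{j-1},\ (x_j,y_j)\in U_j .
\]
Set \(Z_{j-1}:=(x(Z'),\min\{y(Z'),t_{j-1}\})\). This point belongs to \(S_{j-1}\), because every column of \(S_{j-1}\) reaches down to height \(t_{j-1}\). We end with \(Z_0=(0,0)\). Since \(x_j=x(Z_j)-x(Z_{j-1})\) and \(y_j\le y(Z_j)-y(Z_{j-1})\), we obtain
\begin{equation}\label{eq:quotas}
\sum_{i=1}^n x_i=m\qquad\text{and}\qquad\sum_{i=1}^j y_i\le t_j\quad\text{for all }j .
\end{equation}

\medskip
\emph{Allocation.} For \(j=1,\dots,n\) in turn, agent \(j\) takes \(\min\{x_j,y_j\}\) of her high items that are still unassigned. The remaining items are then distributed in any way that brings each bundle \(A_j\) to size \(x_j\).

\emph{Correctness.} By \eqref{eq:quotas}, at most \(t_j-y_j\) items have been taken before the turn of agent \(j\), so enough of her high items remain. The second step is possible, and uses all items, because the sizes add up to \(m\). Agent \(j\) receives \(x_j\) items, of which at least \(\min\{x_j,y_j\}\) are high for her. By \eqref{eq:enough}, \(v_j(A_j)\ge\sigma_j\).

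\paragraph{Time complexity.} By Lemma~\ref{lem:balanced}, the targets take \(O(nm^2)\) operations. All coordinates are nonnegative, so the recovery step uses only points of \(\{0,\dots,m\}^2\), and the part of \(S_j\) in this square depends only on the parts of \(S_{j-1}\) and \(U_j\) in it. We store each of these parts by the lowest point of each column. Computing \(U_j\) and \(S_j\), with pointers for the recovery step, then takes \(O(m^2)\) operations for each \(j\).
\end{proof}

\section{Extension to lotteries, and limits}\label{sec:extension}

\paragraph{Lotteries.} Assigning one agent's MMS partition at random is proportional in expectation, but may leave the others below their maximin shares. Assigning the ranks at random has no such defect.

\begin{theorem}\label{thm:lottery}
For every personalised bivalued instance, one can compute in polynomial time a lottery over at most \(n\) allocations such that, for every agent \(i\),
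\begin{enumerate}[(i)]
\item \(v_i(A_i)\ge\MMS_i\) in every outcome;
\item \(\E[v_i(A_i)]\ge v_i(M)/n\);
\item \(\Pr[v_i(A_i)\ge\ell_i^k]\ge(n-k+1)/n\) for every \(k\);
\item \(\E[\psi(v_i(A_i))]\ge\frac1n\sum_{k}\psi(v_i(X_k))\) for every partition \((X_1,\dots,X_n)\) of \(M\) and every nondecreasing concave function \(\psi:\R\to\R\).
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to the \(n\) cyclic shifts of \(N\), and choose one of the resulting allocations uniformly. Each agent has each rank with probability \(1/n\). This gives (i)--(iii), and also \(\E[\psi(v_i(A_i))]\ge\frac1n\sum_k\psi(\ell_i^k)\). By Lemma~\ref{lem:balanced}, the vector \((v_i(X_k))_k\) majorises \((\ell_i^k)_k\). Karamata's inequality then gives \(\sum_k\psi(\ell_i^k)\ge\sum_k\psi(v_i(X_k))\), which proves (iv).
\end{proof}

Pareto improvements preserve all these guarantees. If running time is ignored, the allocations in Theorems~\ref{thm:main} and~\ref{thm:lottery} can therefore be taken to be Pareto optimal.

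\paragraph{Repeated ranks.} Theorem~\ref{thm:main} determines exactly which assignments of ranks can be promised in advance. Giving every agent rank \(1\) is the MMS guarantee, and the permutations are the maximal assignments.

\begin{observation}
Let \(\rho:N\to\{1,\dots,n\}\). Every personalised bivalued instance has an allocation with \(v_i(A_i)\ge\ell_i^{\rho(i)}\) for all \(i\) if and only if, for every \(k\), at most \(n-k+1\) agents have \(\rho(i)\ge k\).
\end{observation}

\begin{proof}
If the condition holds, sorting the agents by \(\rho\) gives a permutation \(\pi\ge\rho\), and Theorem~\ref{thm:main} applies. If it fails at \(k\), take \(n-k+1\) goods that are worth \(1\) to everybody. Every agent with \(\rho(i)\ge k\) then needs a good, and there are too few.
\end{proof}

\paragraph{Three types of items.} The following examples are adapted from the well-known instance \(13,9,9,6,6,6\), in which maximising the smallest of three bundles and minimising the largest lead to different partitions.

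\begin{theorem}\label{thm:three}
There is an instance with three additive agents and six goods of three types that has an MMS allocation, but in which the conclusion of Theorem~\ref{thm:main} fails for some \(\pi\) and no lottery satisfies Theorem~\ref{thm:lottery}(iii). The same holds for chores.
\end{theorem}

\begin{proof}
\emph{Goods.} Agent \(1\) has valuation \(u\), and agents \(2\) and \(3\) have valuation \(v\), with item values
\[
u=(5,3,3,2,2,2),\qquad v=(9,6,6,4,4,4).
\]
Consider the partitions \(\mathcal X=(\{1\},\{2,3\},\{4,5,6\})\) and \(\mathcal Y=(\{2,4\},\{3,5\},\{1,6\})\) of the six items. The shares of \(u\) are \(5,6,6\), attained by \(\mathcal X\), since \(u\) is integral and \(u(M)=17\). The shares of \(v\) are \(10,10,13\), attained by \(\mathcal Y\). Indeed, if every bundle has \(v\)-value at least \(10\), then the bundle containing item \(1\) has at least \(13\), and \(v(M)=33\). Any assignment of \(\mathcal Y\) is an MMS allocation.

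Since \(v\le2u\) on every item, each bundle of an MMS allocation has \(u\)-value at least \(5\). If one of them has \(v\)-value at least \(13\), its \(u\)-value is at least \(7\), and the other two have \(u\)-value exactly \(5\). So an MMS allocation satisfies at most one of
\[
u(A_1)\ge6,\qquad v(A_2)\ge13,\qquad v(A_3)\ge13 .
\]
A permutation with \(\pi(1)=2\) requires two of these. A lottery satisfying (iii) is supported on MMS allocations, and must give the three events probabilities at least \(2/3\), \(1/3\) and \(1/3\). Both are impossible.

\emph{Chores.} Let the agents instead have costs \(u=(4,3,3,2,2,2)\) and \(v=(9,6,6,4,4,4)\). In order of rank, the shares of \(u\) are the costs \(6,5,5\), attained by \(\mathcal Y\), since \(u(M)=16\). Those of \(v\) are the costs \(12,12,9\), attained by \(\mathcal X\), since item \(1\) must be alone in any bundle of cost at most \(12\). Any assignment of \(\mathcal X\) is an MMS allocation.

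Now \(v\ge2u\), so each bundle of an MMS allocation has \(u\)-cost at most \(6\). If one of them has \(v\)-cost at most \(9\), its \(u\)-cost is at most \(4\), and the other two have \(u\)-cost exactly \(6\). So at most one of \(u(A_1)\le5\), \(v(A_2)\le9\) and \(v(A_3)\le9\) holds, and we conclude as for goods.
\end{proof}

\section{Discussion}

With additive valuations and two item values per agent, disagreement costs nothing at any rank. Each agent can be given the value she would receive in her position if everybody shared her valuation and the items were divided by the leximin rule.

Theorem~\ref{thm:three} shows where the argument stops. For goods with values \(z,3,3,2,2,2\) and \(n=3\), the share of rank \(2\) jumps from \(5\) to \(6\) as \(z\) increases to \(5\). So the continuity needed for Lemma~\ref{lem:selection} is lost with three types. It would be interesting to know whether Theorem~\ref{thm:main} holds on other domains with exact MMS allocations, such as those of \citet{teh}. We also do not know whether ex-ante proportionality in Theorem~\ref{thm:lottery} can be strengthened to ex-ante envy-freeness while keeping exact MMS ex post, even for two types of goods.

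\appendix

\section{Balanced triangle lemmas}\label{app:triangles}

We derive Lemmas~\ref{lem:balanced} and~\ref{lem:monotone} from a statement about arbitrary points of \(\conv Q\). Fix \(c\), and write \(w:=w_c\). For a triangle \(ABC\), let \(\lambda_A,\lambda_B,\lambda_C\) be the barycentric coordinates, so that
\[
Z=B+\lambda_A(Z)(A-B)+\lambda_C(Z)(C-B)\qquad\text{for all }Z\in\R^2 .
\]
If the triangle is unimodular, these are affine functions with integer coefficients.

\begin{observation}\label{obs:quadrant}
If \(ABC\) is \(c\)-balanced, then no \(Z\in Q\) has both \(\lambda_A(Z)\ge1\) and \(\lambda_C(Z)\ge1\).
\end{observation}

\begin{proof}
Suppose that \(p:=\lambda_A(Z)\ge1\) and \(q:=\lambda_C(Z)\ge1\). Then
\[
A+C-B=\frac{Z+(q-1)A+(p-1)C}{p+q-1}
\]
is a lattice point of \(\conv Q\). So it belongs to \(Q\), a contradiction.
\end{proof}

\begin{lemma}\label{lem:general}
Let \(P\in\conv Q\).
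\begin{enumerate}[(i)]
\item Some \(c\)-balanced triangle contains \(P\), and one can be found with \(O(m^2)\) arithmetic operations.
\item Let \(ABC\) be any such triangle, and let \(X\) equal \(A,B,C\) with probabilities \(\lambda_A(P),\lambda_B(P),\lambda_C(P)\). For every random point \(Y\) of \(Q\) with mean \(P\), and every \(\tau\in\R\),
\[
\E\,(w(X)-\tau)^+\le\E\,(w(Y)-\tau)^+ .
\]
\item The distribution of \(w(X)\) does not depend on the choice of the triangle.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let \(w':=w_{c+\varepsilon}\), where \(\varepsilon>0\) is so small that \(w'\) orders \(Q\) by \(w\) and breaks ties by \(x\). Then \(w'\) is injective on \(Q\). The horizontal, vertical and slope-one lattice lines cut \(\conv Q\) into unimodular triangles. Start with one that contains \(P\).

Label the current triangle so that \(w'(A)<w'(B)<w'(C)\), and let \(D:=A+C-B\). If \(D\notin Q\), the triangle is \(c\)-balanced. Otherwise, the parallelogram \(ABCD\) is the union of the unimodular triangles \(ABD\) and \(BCD\), and we pass to one that contains \(P\). Both \(w'(B)\) and \(w'(D)\) lie strictly between \(w'(A)\) and \(w'(C)\). So the difference between the largest and the smallest vertex value strictly decreases. This difference lies in \(w'(Q-Q)\), a set of size \(O(m^2)\), which bounds the number of steps.

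(ii) It suffices to find an affine function \(\chi\) with \(\chi\le(w-\tau)^+\) on \(Q\) and with equality at \(A,B,C\). For then
\[
\E\,(w(X)-\tau)^+=\chi(P)=\E\,\chi(Y)\le\E\,(w(Y)-\tau)^+ .
\]
If \(\tau\ge w(C)\), take \(\chi=0\). If \(\tau\le w(A)\), take \(\chi=w-\tau\).

If \(w(B)\le\tau\le w(C)\), take \(\chi=(w(C)-\tau)\lambda_C\). Equality holds at the vertices, and the inequality is clear where \(\lambda_C\le0\). At any other \(Z\in Q\) we have \(\lambda_C(Z)\ge1\), so \(\lambda_A(Z)\le0\) by Observation~\ref{obs:quadrant}. Hence
\[
w(Z)-\tau\ \ge\ \lambda_C(Z)\bigl(w(C)-w(B)\bigr)-\bigl(\tau-w(B)\bigr)\ \ge\ \lambda_C(Z)\bigl(w(C)-\tau\bigr).
\]

If \(w(A)\le\tau\le w(B)\), apply the same argument to \(-w\) and \(-\tau\), with \(A\) and \(C\) exchanged. It gives \((\tau-w(A))\lambda_A\le(\tau-w)^+\) on \(Q\), with equality at the vertices. Since \((w-\tau)^+=w-\tau+(\tau-w)^+\), we may take \(\chi=w-\tau+(\tau-w(A))\lambda_A\).

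(iii) By (ii), two such triangles give the same function \(\tau\mapsto\E\,(w(X)-\tau)^+\). Its right derivative is \(-\Pr[w(X)>\tau]\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
Apply Lemma~\ref{lem:general} to \(P=(m/n,t/n)\). The numbers \(n\lambda_A(P)\), \(n\lambda_B(P)\) and \(n\lambda_C(P)\) are nonnegative integers with sum \(n\). Taking \(A,B,C\) with these multiplicities gives \(n\) points of \(Q\) with sum \((m,t)\), that is, a partition.

For any reals \(z_1,\dots,z_n\) and \(1\le j\le n\), the sum of the \(j\) largest equals
\[
\min_{\tau\in\R}\Bigl(j\tau+\sum_{k=1}^n(z_k-\tau)^+\Bigr).
\]
Let \(Y\) be a uniformly random bundle of any other partition. Lemma~\ref{lem:general}(ii) and this formula show that our partition minimises the total value of the \(j\) most valuable bundles, for every \(j\). All partitions have the same total value, so ours maximises the total value of the \(k\) least valuable bundles, for every \(k\).
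\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
Fix \(\tau\). By Lemma~\ref{lem:general}, \(G(P):=\Pr[w(X)>\tau]\) is a well-defined function on \(\conv Q\). By Lemma~\ref{lem:balanced},
\[
n\,G(m/n,t/n)=|\{k:\ell^k(t,c)>\tau\}| .
\]
Since \(\tau\) is arbitrary, it suffices to show that \(G\) is nondecreasing in the direction \(e:=(0,1)\). Finitely many closed \(c\)-balanced triangles cover \(\conv Q\), so a vertical segment splits into finitely many pieces, each within one such triangle. We may therefore work in a single \(c\)-balanced triangle \(ABC\).

On this triangle, \(G\) is one of the functions \(1\), \(1-\lambda_A\), \(\lambda_C\) and \(0\). Write \(e=p(A-B)+q(C-B)\) with \(p,q\in\Z\). We must show that \(p\le0\le q\). Applying \(w\) gives
\begin{equation}\label{eq:pq}
1=-p\bigl(w(B)-w(A)\bigr)+q\bigl(w(C)-w(B)\bigr).
\end{equation}

Suppose that \(p\ge1\). Then \(q\ge1\) by \eqref{eq:pq}. Some vertex \(V\) is off the line \(y=x\), so \(V+e\in Q\). But \(\lambda_A(V+e)\ge p\) and \(\lambda_C(V+e)\ge q\), contrary to Observation~\ref{obs:quadrant}.

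Suppose that \(q\le-1\). Then \(p\le-1\) by \eqref{eq:pq}. Some vertex \(V\) is off the line \(y=0\), so \(V-e\in Q\). But \(\lambda_A(V-e)\ge-p\) and \(\lambda_C(V-e)\ge-q\), again contrary to Observation~\ref{obs:quadrant}.
\end{proof}

\end{document}
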